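# Long-time-average differential games without ergodicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** For deterministic zero-sum differential games with bounded data we characterize the existence of a uniform value. This is a long-time average, possibly depending on the initial state, that both players can guarantee uniformly in the horizon and in the initial state. The necessary and sufficient conditions involve finite horizon games, or sub- and supersolutions of the Hamilton-Jacobi-Isaacs equation that blow up on the level sets of the value. This extends a theorem of Alvarez and Bardi from constant to nonconstant limits. Under Isaacs' condition it yields nearly optimal stationary sampled feedbacks. For periodic games with convex velocity-cost sets we also prove the converse of the Alvarez-Bardi theorem.

## Introduction

Two players steer the system

$$\dot y(t)=f(y(t),a(t),b(t)),\qquad y(0)=x\in\mathbb R^m,$$

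and the first pays the second the average cost

$$J(T,x,a,b):=\frac1T\int_0^T l(y(t),a(t),b(t))\,dt .$$

The long time average cost (LTAC) is either $J^\infty:=\limsup_{T\to\infty}J$ or $J_\infty:=\liminf_{T\to\infty}J$. We write $l\text{-val}$ and $u\text{-val}$ for the lower and upper values in nonanticipating strategies, and put $v(T,x):=l\text{-val}\,J(T,x)$.

Alvarez and Bardi [1] call the lower game *ergodic* if $v(T,\cdot)$ converges uniformly to a constant $\lambda$. Their main theorem [1, Theorem 1.1], which builds on Fleming and McEneaney [9], states that then $l\text{-val}\,J_\infty\equiv\lambda$, and likewise for the upper game and $u\text{-val}\,J^\infty$. For periodic data they also show that ergodicity is equivalent to a property of the cell problem

$$\gamma+H(y,D\chi)=0,\qquad H(y,p):=\min_{b}\max_{a}\{-f(y,a,b)\cdot p-l(y,a,b)\},\tag{1}$$

namely that it has periodic supersolutions for $\gamma>\lambda$ and periodic subsolutions for $\gamma<\lambda$.

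Without controllability the limit $V$ of $v(T,\cdot)$ may depend on the initial state [4,5,17]. The theorem of [1] then fails, even for smooth periodic data and uniform convergence (Example 1). Our main result, Theorem 1.1, gives the exact replacement.

Both players can guarantee $V$, uniformly in the horizon and in $x$, if and only if the following holds for every $c$. Equation (1) has supersolutions in $\{V<c\}$ for $\gamma>c$ and subsolutions in $\{V>c\}$ for $\gamma<c$, which blow up as $V\to c$ and are bounded where $V$ stays away from $c$. An equivalent condition involves only finite horizon games. We assume no periodicity, convexity, Isaacs condition or rate of convergence. For constant $V$ the result reduces to the two theorems of [1].

Under Isaacs' condition we deduce that each player has a stationary sampled feedback that is $\varepsilon$-optimal for the LTAC from all initial states. In stochastic games with a uniform value, by contrast, memory can be indispensable [3].

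Our second result is the converse of the theorem of [1], for periodic games whose velocity-cost sets are convex in each control. If $l\text{-val}\,J_\infty=u\text{-val}\,J^\infty\equiv\lambda$, then the finite horizon values converge uniformly to $\lambda$. Neither the convexity nor the constancy of the value can be dropped.

The closest earlier results on nonconstant uniform values are sufficient conditions. Mertens and Neyman [14], see also Neyman [16], use a bounded variation condition in discrete time. Renault [18] and Quincampoix and Renault [17] treat nonexpansive problems with one controller. Other results concern only limits of values. Cannarsa and Quincampoix [4] obtain the vanishing discount limit for nonexpansive games with radially nondecreasing Hamiltonian. Khlopin [12] and Ziliotto [21] prove Tauberian theorems with nonconstant limits, and Hochart [11] studies when the limit is constant for all costs. Gaubert and Vigeral [10] show that on compact state spaces the extreme growth rates of finite horizon values are attained. We know of no earlier characterization of a nonconstant uniform value by (1), and of no earlier converse to the theorem of [1].

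Several of our tools are borrowed. Representing minimal supersolutions by games with a running maximum goes back to dissipativity theory, see Soravia [20], and similar auxiliary values appear in [17,18]. Feedbacks built from inf-convolutions, and the gluing of such functions, come from stabilization theory [6,19]. Our logarithmic kernel resembles that of Crippa and De Lellis [7]. Ergodic problems with boundary blow-up were studied for viscous equations by Lasry and Lions [13].

Section 1 contains the main theorem, and Section 2 treats convex games and the converse. Section 3 shows how to verify the conditions of the main theorem. Section 4 gives the counterexamples.

## 1 The long-time-average-cost game and the uniform value

Throughout, $A$ and $B$ are compact metric spaces, and $f,l$ are continuous with $|f|,|l|\le M$. Uniformly in the controls, $f$ is $L$-Lipschitz in $y$ and $l$ has a nondecreasing modulus of continuity $\omega$ in $y$. We take $L,M>0$. Hence

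$$|H(x,p)-H(y,p)|\le L|x-y||p|+\omega(|x-y|),\qquad |H(y,\mu p)-\mu H(y,p)|\le M|1-\mu|\quad(\mu>0).\tag{2}$$

Let $\mathcal A,\mathcal B$ be the sets of measurable controls and $\Gamma,\Delta$ the sets of nonanticipating strategies of the two players [2,8]. Then $l\text{-val}=\inf_{\alpha\in\Gamma}\sup_{b\in\mathcal B}$ and $u\text{-val}=\sup_{\beta\in\Delta}\inf_{a\in\mathcal A}$. We abbreviate the cost accumulated along a play by $\int_0^t l$.

A bounded function $V$ is the *uniform value of the lower game* if for every $\varepsilon>0$ there is $T_\varepsilon$ such that, for all $x$,

$$\exists\alpha\ \forall b\ \forall T\ge T_\varepsilon:\quad J(T,x,\alpha[b],b)\le V(x)+\varepsilon,$$

$$\forall\alpha\ \exists b\ \forall T\ge T_\varepsilon:\quad J(T,x,\alpha[b],b)\ge V(x)-\varepsilon.$$

As in the definition of ergodicity, $T_\varepsilon$ does not depend on $x$.

An *upper barrier of level* $\gamma$ is a lower semicontinuous function $\chi:\mathbb R^m\to[0,+\infty]$ such that $\gamma+H(y,D\varphi(y))\ge0$ whenever $\varphi\in C^1$ and $\chi-\varphi$ has a finite local minimum at $y$. A *lower barrier* is an upper semicontinuous function $\chi:\mathbb R^m\to[-\infty,0]$ satisfying the reverse inequality at finite local maxima.

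We also use the finite horizon values

$$u^+_\gamma(T,x):=l\text{-val}\max_{0\le t\le T}\int_0^t(l-\gamma),\qquad u^-_\gamma(T,x):=l\text{-val}\min_{0\le t\le T}\int_0^t(l-\gamma).$$

By Gronwall's lemma, $u^\pm_\gamma(T,\cdot)$ and $v(T,\cdot)$ are uniformly continuous.

**Theorem 1.1.** *For a bounded function $V:\mathbb R^m\to\mathbb R$ the following statements are equivalent.*

(i) *$V$ is the uniform value of the lower game.*

(ii) *For every $\varepsilon>0$ there is $C$ such that $u^+_{V(x)+\varepsilon}(T,x)\le C$ and $u^-_{V(x)-\varepsilon}(T,x)\ge-C$ for all $T$ and $x$.*

(iii) *For all $c\in\mathbb R$ and $\varepsilon>0$ there are an upper barrier of level $c+\varepsilon$ that is bounded on $\{V\le c\}$, and a lower barrier of level $c-\varepsilon$ that is bounded on $\{V\ge c\}$.*

(iv) *$V$ is uniformly continuous, and for all $c\in\mathbb R$ and $\varepsilon>0$ equation (1) has*

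- *for $\gamma=c+\varepsilon$, a locally Lipschitz viscosity supersolution $\Psi^+\ge0$ in $\{V<c\}$, which is bounded on $\{V\le d\}$ for each $d<c$ and tends to $+\infty$ as $V\to c$;*
- *for $\gamma=c-\varepsilon$, a locally Lipschitz viscosity subsolution $\Psi^-\le0$ in $\{V>c\}$, which is bounded on $\{V\ge d\}$ for each $d>c$ and tends to $-\infty$ as $V\to c$.*

*If they hold, then*

$$l\text{-val}\,J_\infty(x)=l\text{-val}\,J^\infty(x)=\lim_{T\to\infty}v(T,x)=V(x),\tag{3}$$

*and the limit is uniform in $x$. The same is true for the upper game, with $u\text{-val}$ in place of $l\text{-val}$ and $\max_a\min_b$ in the definition of $H$.*

The upper game is the lower game with cost $-l$ and the players exchanged. This defines its uniform value and reduces the last assertion to the others.

The players exploit inequalities on $H$ as follows:

$$\begin{aligned}\gamma+H(x,p)\ge0&\ \Rightarrow\ \exists\,\bar a:B\to A\text{ Borel}:\ \ f(x,\bar a(b),b)\cdot p+l(x,\bar a(b),b)\le\gamma\quad\forall b,\\ \gamma+H(x,p)\le0&\ \Rightarrow\ \exists\,\bar b\in B:\ \ f(x,a,\bar b)\cdot p+l(x,a,\bar b)\ge\gamma\quad\forall a.\end{aligned}\tag{4}$$

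The first player can chain strategies at times determined by the past. Against a given $\alpha$, the second player can build $b$ one interval after another. Indeed, once $b$ is fixed on $[0,s]$, the state $y(s)$ is determined and $\alpha$ induces a strategy from time $s$ on.

Each argument about upper barriers therefore has a *mirror* argument about lower barriers. One changes the signs of $l,V,\chi,\gamma$ and exchanges the players, and with them the two lines of (4). The Hamiltonian becomes $-H(y,-p)$, which still satisfies (2).

We say that a function $\psi$ has a *$(\gamma,N)$-jet* at $x$ if it is defined for $|z-x|\le1/N$ and there is $p$ with

$$|p|\le N,\qquad\gamma+H(x,p)\ge0,\qquad \psi(z)\le\psi(x)+p\cdot(z-x)+N|z-x|^2\quad\text{for }|z-x|\le1/N.$$

This property persists when $\gamma$ or $N$ is increased. Given $\varepsilon>0$, fix $h=h(N,\varepsilon)>0$ with $Mh\le1/N$ and $NLMh+\omega(Mh)+NM^2h\le\varepsilon$. Suppose the first player starts at $x$ and plays $a(t)=\bar a(b(t))$, with $\bar a$ from (4). Then $|y(t)-x|\le Mt$, and the jet inequality gives, for every $b$,

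$$\psi(y(t))+\int_0^t l\ \le\ \psi(x)+\int_0^t(f\cdot p+l)+NM^2t^2\ \le\ \psi(x)+(\gamma+\varepsilon)t,\qquad 0\le t\le h.\tag{5}$$

Barriers may be discontinuous, so the error made by a quadratic inf-convolution need not be small. A logarithmic kernel avoids this problem.

**Lemma 1.1.** *Let $\chi\not\equiv+\infty$ be an upper barrier of level $\gamma$, and let $\varepsilon,r,K>0$. There are a number $N$ and a real function $\psi$ with $0\le\psi\le\chi$ and the following property. If $\psi(x)\le K$, then $x$ is within distance $r$ of $\{\chi<\infty\}$ and $\psi$ has a $(\gamma+\varepsilon,N)$-jet at $x$.*

*Proof.* Decrease $r$ so that $\omega(r)\le\varepsilon/2$. Put

$$k(z):=\frac{\varepsilon}{4L}\log\Big(1+\frac{|z|^2}{\eta^2}\Big),\qquad\psi(x):=\min_y\{\chi(y)+k(x-y)\},$$

with $\eta>0$ so small that $k(z)>K$ for $|z|\ge r$. The minimum exists because $\chi\ge0$ is lower semicontinuous and $k$ is coercive. The first and second derivatives of $k$ are bounded by some $N$, and $L|z||Dk(z)|\le\varepsilon/2$ for all $z$.

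Let $\psi(x)\le K$, let $y$ be a minimizer, and set $p:=Dk(x-y)$. Then $\chi(y)<\infty$ and $|x-y|<r$. Testing $\chi$ with $-k(x-\cdot)$ gives $\gamma+H(y,p)\ge0$, so $\gamma+\varepsilon+H(x,p)\ge0$ by (2). Finally,

$$\psi(z)\le\chi(y)+k(z-y)\le\psi(x)+p\cdot(z-x)+N|z-x|^2.\qquad\square$$

**Lemma 1.2.** *The function $\chi^+_\gamma:=\sup_Tu^+_\gamma(T,\cdot)$ is the smallest upper barrier of level $\gamma$, and $\chi^-_\gamma:=\inf_Tu^-_\gamma(T,\cdot)$ is the largest lower barrier of level $\gamma$.*

*Proof.* The functions $u^+_\gamma(T,\cdot)\ge0$ are continuous and increase with $T$, so $\chi^+_\gamma$ is lower semicontinuous.

Let $\varphi\in C^1$ satisfy $\varphi\le\chi^+_\gamma$ on a closed ball $Q$ of center $x$ and radius $r$, with equality at $x$. Suppose that $\gamma+H(x,D\varphi(x))<0$. By (4), after shrinking $r$, there are $\bar b$ and $\kappa>0$ with

$$f(y,a,\bar b)\cdot D\varphi(y)+l(y,a,\bar b)\ge\gamma+\kappa\qquad\forall y\in Q,\ a\in A.$$

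Put $h:=r/M$. By compactness, $u^+_\gamma(T,\cdot)>\varphi-\kappa h/2$ on $Q$ for some $T$. Against any $\alpha$, the second player can use $\bar b$ on $[0,h]$ and then play almost optimally for $u^+_\gamma(T,y(h))$. Hence

$$u^+_\gamma(T+h,x)\ge\varphi(x)+\kappa h-\kappa h/2>\chi^+_\gamma(x),$$

a contradiction. So $\chi^+_\gamma$ is an upper barrier.

Now let $\chi$ be any upper barrier of level $\gamma$ with $\chi(x)<\infty$. Fix $T,\varepsilon>0$ and apply Lemma 1.1 with $r=1$ and $K=\chi(x)+(|\gamma|+2\varepsilon+M)T$. Repeating (5) on consecutive intervals of length $h(N,\varepsilon)$ gives a strategy such that

$$\psi(y(t))+\int_0^tl\le\chi(x)+(\gamma+2\varepsilon)t,\qquad 0\le t\le T.$$

The repetition is legitimate because this inequality keeps $\psi(y(t))\le K$. Thus $u^+_\gamma(T,x)\le\chi(x)+2\varepsilon T$. Letting $\varepsilon\to0$ gives $\chi^+_\gamma\le\chi$.

The mirror argument proves the statement on $\chi^-_\gamma$. $\square$

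*Proof of Theorem 1.1.* Statement (i) clearly implies (3). It also implies (ii), with $C=(M+\sup|V|+\varepsilon)T_\varepsilon$.

If (ii) holds, the barriers $\chi^+_{c+\varepsilon}$ and $\chi^-_{c-\varepsilon}$ satisfy (iii), because $u^\pm_\gamma$ are nonincreasing in $\gamma$.

If (iv) holds, take $\Psi^+$ for the pair $(c+\varepsilon/2,\varepsilon/2)$ and extend it by $+\infty$. The blow-up makes the extension lower semicontinuous, so it is the upper barrier required in (iii). The lower barrier is obtained in the same way.

It remains to deduce (iv) and (i) from (iii). We prove the assertions on $\Psi^+$ and on the first player. The others are their mirror images.

*Step 1: where barriers are finite.* By Lemma 1.2, every upper barrier $\chi$ of level $\gamma$ satisfies

$$v(T,x)\le\gamma+\chi(x)/T.\tag{6}$$

Apply (iii) with $c\in\varepsilon\mathbb Z$ such that $c-\varepsilon<V(x)\le c$. Only finitely many $c$ occur as $x$ varies, so $v(T,\cdot)\le V+2\varepsilon+C_\varepsilon/T$. With the mirror inequality, this shows that $v(T,\cdot)\to V$ uniformly. Hence $V$ is uniformly continuous. Letting $T\to\infty$ in (6) gives

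$$V\le\gamma\ \text{ on }\{\chi<\infty\},\quad\text{for every upper barrier $\chi$ of level }\gamma.\tag{7}$$

*Step 2: gluing.* Fix $c$ and $\varepsilon$ with $\{V<c\}\neq\emptyset$. Choose numbers $d_1<e_1<d_2<e_2<\cdots$ converging to $c$, with $\{V\le d_1\}\ne\emptyset$. By (iii) there are upper barriers $\chi_j$ of level $e_j$ and constants $C_j$ with $\chi_j\le C_j$ on $\{V\le d_j\}$.

By (7) and uniform continuity, there is $r_j>0$ such that $V<d_{j+1}$ at all points within distance $2r_j$ of $\{\chi_j<\infty\}$. Let $\psi_j$ and $N_j$ be given by Lemma 1.1 for $\chi_j$, with $r=r_j$ and $K=C_{j+1}+1$. We may assume $N_j\ge1/r_j$. On $\{V<c\}$ define

$$\Psi(x):=\min\{\psi_j(x)+j\ :\ j\ge1,\ V(x)<d_{j+1}\}.$$

The minimum is attained since $\psi_j\ge0$. Moreover

$$\Psi\le C_n+n\ \text{ on }\{V\le d_n\},\qquad \Psi\ge n\ \text{ on }\{d_n\le V<c\}.\tag{8}$$

Let $j$ attain the minimum at $x$. The index $j+1$ also competes, and $\psi_{j+1}(x)\le\chi_{j+1}(x)\le C_{j+1}$. Therefore $\psi_j(x)\le C_{j+1}+1$, and Lemma 1.1 applies at $x$.

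In particular $x$ is within $r_j$ of $\{\chi_j<\infty\}$, so $V<d_{j+1}$ on the closed ball of radius $r_j$ about $x$. On this ball $\Psi\le\psi_j+j$, with equality at $x$. Consequently

$$\Psi\text{ has a }(c+\varepsilon,N_j)\text{-jet at }x,\text{ for some }j\le\Psi(x).\tag{9}$$

By (8) and (9), a single $N$ works at all points of the open set $\{V<d_n\}$. For $x,z$ in this set with $|z-x|\le1/N$ we get $|\Psi(z)-\Psi(x)|\le(N+1)|z-x|$. So $\Psi$ is locally Lipschitz.

A $C^1$ function touching $\Psi$ from below at $x$ also touches the paraboloid of the jet from below, so its gradient at $x$ is $p$. Thus $\Psi$ is a supersolution of (1) with $\gamma=c+\varepsilon$. Together with (8), this proves (iv).

*Step 3: the strategy.* Let $V(x)<c$ and $t_0=0$. At time $t_n$ the first player takes the jet (9) at $y(t_n)$, and uses the corresponding map $\bar a$ until $t_{n+1}:=t_n+h(N_j,\varepsilon)$. Whatever $b$ is, the state stays in $\{V<c\}$, and (5) gives

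$$\Psi(y(t))+\int_0^tl\le\Psi(x)+(c+2\varepsilon)t,\qquad t<\sup_n t_n.\tag{10}$$

On a bounded time interval, (10) bounds $\Psi(y(t))$, so only finitely many indices $j$ are used. Hence $t_n\to\infty$, and

$$J(T,x,\alpha[b],b)\le c+2\varepsilon+\Psi(x)/T\qquad\text{for all $T$ and $b$}.$$

For a given $x$, choose $c\in\varepsilon\mathbb Z$ with $V(x)+\varepsilon\le c<V(x)+2\varepsilon$. Finitely many $c$ occur, and each corresponding $\Psi$ is bounded on $\{V\le c-\varepsilon\}$. Thus $J\le V(x)+4\varepsilon+C/T$ with $C$ independent of $x$. This proves (i). $\square$

Isaacs' condition is the requirement that $\min_b$ and $\max_a$ commute in (1) for all $y,p$.

A *stationary sampled feedback* of the first player is a map $(\bar a,h):\mathbb R^m\to A\times(0,\infty)$. It plays the constant control $\bar a(y(t_n))$ on $[t_n,t_{n+1})$, where $t_0=0$ and $t_{n+1}=t_n+h(y(t_n))$. We require that $t_n\to\infty$ along every play. The definition for the second player is the same.

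**Corollary 1.1.** *Assume Isaacs' condition, and let $V$ be the uniform value of either the lower or the upper game. Then it is the uniform value of both, and*

$$l\text{-val}\,J_\infty=u\text{-val}\,J^\infty=V.$$

*Moreover, for each $\varepsilon>0$ the first player has a stationary sampled feedback that gives $J^\infty\le V(x)+\varepsilon$ for all $x$ and $b$. The second player has one that gives $J_\infty\ge V(x)-\varepsilon$ for all $x$ and $a$.*

*Proof.* Condition (iii) is the same for the two games, which proves the first claim.

By Isaacs' condition the map $\bar a$ in (4) can be taken constant. Let $c(z)$ be the least multiple of $\varepsilon$ greater than $V(z)$. At the state $z$, use the control and the time step prescribed in Step 3 for $c=c(z)$.

This step keeps the state in $\{V<c(z)\}$. So $c(y(t_n))$ is nonincreasing, and it is eventually constant because $V$ is bounded. From then on Step 3 applies. It gives $t_n\to\infty$ and $J^\infty\le c(x)+2\varepsilon\le V(x)+3\varepsilon$, which suffices since $\varepsilon$ is arbitrary. The second player is treated symmetrically. $\square$

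## 2 Convex games and a characterization of ergodicity

In this section we assume that

$$\{(f,l)(y,a,b):a\in A\}\ \text{ is convex for all }y,b,\qquad \{(f,l)(y,a,b):b\in B\}\ \text{ is convex for all }y,a.\tag{11}$$

This holds, for instance, if $A,B$ are convex and $f,l$ are affine in each control. Under (11), barriers determine what a player can guarantee from a single state, with no assumption on the convergence of the values.

**Theorem 2.1.** *Assume (11). For every $x$,*

$$\inf_{\alpha\in\Gamma}\limsup_{T\to\infty}\sup_{b\in\mathcal B}J(T,x,\alpha[b],b)=\inf\{\gamma:\text{some upper barrier of level $\gamma$ is finite at }x\}.\tag{12}$$

*Proof.* If the left side is less than $\gamma$, then $u^+_\gamma(T,x)$ is bounded in $T$. So the barrier $\chi^+_\gamma$ is finite at $x$.

Conversely, let $\chi$ be an upper barrier of level $\gamma$ that is finite at $x$. By Lemma 1.2 there are $\alpha_n\in\Gamma$ with

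$$\int_0^t(l-\gamma)\le\chi(x)+1\qquad\text{for all $b$ and all }t\le n.\tag{13}$$

Let $z_n[b](t):=(y_n(t),\int_0^tl)$ along the play $(\alpha_n[b],b)$. These curves are equi-Lipschitz. Fix a free ultrafilter on $\mathbb N$, and let $z[b]$ be their locally uniform limit along it, with first component $y$. If $b=b'$ a.e. on $[0,t]$, then $z[b]=z[b']$ on $[0,t]$.

For $\xi\in\mathbb Q^{m+1}$ and $s<t$, the inequality

$$\xi\cdot\big(z_n[b](t)-z_n[b](s)\big)\le\int_s^t\max_{a\in A}\xi\cdot(f,l)(y_n(r),a,b(r))\,dr$$

passes to the limit. By (11), it follows that $\dot z[b](t)\in(f,l)(y(t),A,b(t))$ for a.e. $t$.

The Kuratowski-Ryll-Nardzewski selection theorem gives a Borel map $\sigma$ with $(f,l)(y,\sigma(y,b,q),b)=q$ whenever $q\in(f,l)(y,A,b)$. Then

$$\alpha[b](t):=\sigma\big(y(t),b(t),\dot z[b](t)\big)$$

is a nonanticipating strategy that generates $z[b]$. It satisfies the inequality in (13) for all $t$, so the left side of (12) is at most $\gamma$. $\square$

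**Theorem 2.2.** *Assume (11), and let $f,l$ be $\mathbb Z^m$-periodic in $y$. Then*

$$\inf_x\,l\text{-val}\,J_\infty(x)=\lim_{T\to\infty}\min_x\,l\text{-val}\,J(T,x),\qquad \sup_x\,u\text{-val}\,J^\infty(x)=\lim_{T\to\infty}\max_x\,u\text{-val}\,J(T,x).$$

*Consequently, $l\text{-val}\,J_\infty=u\text{-val}\,J^\infty\equiv\lambda$ holds if and only if the lower and upper games are both ergodic with limit $\lambda$.*

*Proof.* Put $\mu(T):=\min_xv(T,x)$. Against any $\alpha$, the second player can obtain an average of at least $\mu(T)-\varepsilon$ on each interval $[nT,(n+1)T]$. Hence $l\text{-val}\,J_\infty\ge\sup_T\mu(T)$.

Let $\gamma>\liminf_{T\to\infty}\mu(T)$. We claim that $\chi^+_\gamma$ is finite somewhere. Otherwise the open sets $\{u^+_\gamma(T,\cdot)>1\}$ cover the torus, so $u^+_\gamma(T_0,\cdot)>1$ everywhere for some $T_0$.

Then, from any state and against any strategy, the second player can make $\int_0^t(l-\gamma)>1$ at some time $t\le T_0$. Necessarily $t\ge1/(M+|\gamma|)$, so this can be repeated to fill $[0,\infty)$. The result is $\int_0^T(l-\gamma)\ge-(M+|\gamma|)T_0$ for all $T$. Hence $\liminf\mu(T)\ge\gamma$, a contradiction.

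At a point where $\chi^+_\gamma$ is finite, (12) gives $l\text{-val}\,J_\infty\le\gamma$. Therefore

$$\sup_T\mu(T)\le\inf_x\,l\text{-val}\,J_\infty(x)\le\liminf_{T\to\infty}\mu(T).$$

This is the first formula. The second follows by exchanging the players.

For finite horizons $l\text{-val}\,J(T,x)\le u\text{-val}\,J(T,x)$, see [2,8]. So if both LTAC values equal $\lambda$, the two formulas force both finite horizon values to converge uniformly to $\lambda$. The opposite implication is [1, Theorem 1.1]. $\square$

## 3 A sufficient condition

We return to the assumptions of Section 1 and show how barriers can be built from approximate solutions of discounted equations. The hypothesis below is modeled on the discrete-time conditions of [14,16].

**Proposition 3.1.** *Let $V$ be bounded. Suppose that for every $\varepsilon>0$ there are families $(W^\pm_\theta)_{\theta\ge\theta_0}$ of bounded continuous functions, continuous and of bounded variation in $\theta$ for the sup norm, such that $|W^\pm_\theta-V|\le\varepsilon$ and*

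$$W^+_\theta+H(y,\theta DW^+_\theta)\ge-\varepsilon,\qquad W^-_\theta+H(y,\theta DW^-_\theta)\le\varepsilon$$

*in the viscosity sense. Then $V$ is the uniform value of the lower game.*

*Proof.* We construct the upper barriers in Theorem 1.1(iii). The lower ones are given by the mirror argument.

Fix $c$ and $\varepsilon<1/2$. Let $\nu(\theta)$ be the variation of $W^+$ on $[\theta_0,\theta]$. After increasing $\theta_0>0$, we may assume $\nu(\infty)+1/\theta_0\le\varepsilon^2$. The continuous function

$$s(\theta):=c+\varepsilon+\frac1\varepsilon\Big(\nu(\theta)+\frac1{\theta_0}-\frac1\theta\Big)$$

increases strictly from $s_0=c+\varepsilon$ to some $s_\infty\le c+2\varepsilon$. Let $\theta(s)$ be its inverse, extended by $\theta_0$ for $s\le s_0$. Then $U_s:=W^+_{\theta(s)}$ is $\varepsilon$-Lipschitz in $s$.

Thus $U_s(y)=s$ has at most one root $s=\sigma(y)<s_\infty$. The root exists for $y$ in an open set, and $\{\sigma\le s\}=\{U_s\le s\}$ is closed for $s<s_\infty$. Also $\sigma\ge\inf V-\varepsilon$, and $\sigma\le s_0$ on $\{V\le c\}$.

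Let $\Phi$ be a primitive of $\theta(\cdot)$ with $\Phi(\sigma)\ge0$. Since $\theta\,ds\ge d\theta/(\varepsilon\theta)$, it is a $C^1$ diffeomorphism of $(-\infty,s_\infty)$ onto $\mathbb R$. Set $\chi:=\Phi(\sigma)$ where $\sigma$ is defined, and $\chi:=+\infty$ elsewhere. Then $\chi$ is lower semicontinuous and bounded on $\{V\le c\}$.

Let $\varphi\in C^1$ touch $\chi$ from below at $x$, and put $s:=\sigma(x)$ and $\phi:=\Phi^{-1}\circ\varphi$. The map $r\mapsto r-\varepsilon|r-s|$ is increasing, so near $x$

$$U_s\ge\sigma-\varepsilon|\sigma-s|\ge\phi-\varepsilon|\phi-s|,$$

with equality at $x$. Test $U_s$ with the $C^1$ function

$$\phi(y)-\varepsilon\sqrt{(\phi(y)-s)^2+\eta^2}-|y-x|^2 .$$

The difference has local minimum points converging to $x$ as $\eta\to0$. Since $\theta(s)D\phi(x)=D\varphi(x)$, in the limit we obtain

$$s+\varepsilon+H(x,\mu D\varphi(x))\ge0\qquad\text{for some }\mu\in[1-\varepsilon,1+\varepsilon].$$

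By (2),

$$H(x,D\varphi(x))\ge-\frac{c+(3+M)\varepsilon}{\mu}\ge-c-2(|c|+3+M)\varepsilon.$$

So $\chi$ is an upper barrier whose level tends to $c$ as $\varepsilon\to0$. $\square$

**Remark 3.1.** Let $w_\delta:=l\text{-val}\int_0^\infty e^{-\delta t}l\,dt$, which solves $\delta w_\delta+H(y,Dw_\delta)=0$, see [2]. Uniform convergence of $\delta w_\delta$ to $V$ is equivalent to uniform convergence of $v(T,\cdot)$ to $V$ [12,21]. Assuming this convergence, Proposition 3.1 applies in each of the following cases.

1. *$V\equiv\lambda$.* Take $W^\pm_\theta=\lambda+w_\delta/\theta$, with $\delta$ small and fixed and $\theta$ large. So for constant $V$ the conditions of Theorem 1.1 are equivalent to ergodicity, and (3) contains [1, Theorem 1.1].

2. *The map $\delta\mapsto\delta w_\delta$ has bounded variation near $0$ in the sup norm*, as in [14]. Take $W^\pm_\theta=w_{1/\theta}/\theta$.

3. *The map $\theta\mapsto H(y,\theta p)$ is nondecreasing on $[0,\infty)$ for all $y,p$*, as in [4]. Take $W^+_\theta=\delta w_\delta$ for $\theta\ge1/\delta$, with $\delta$ small and fixed, and $W^-_\theta=V$. To check the second choice, note that $\delta w_\delta$ is a subsolution of $W+H(y,\theta DW)=0$ for $\delta\le1/\theta$, and so is $V$ by stability. Here no rate of convergence is needed.

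## 4 Examples

The first two examples have a single controller $a\in[0,1]$. For $s\notin\mathbb Z$ put $\tau(s):=-\sinh(\cot\pi s)$, which increases from $-\infty$ to $+\infty$ on each period. Given a smooth function $\zeta\ge0$, set $g:=1/\tau'$ and $Z:=\zeta\circ\tau$, both extended by $0$ at the integers. Consider

$$\dot y_1=(1-a)Z(y_2)\frac{\sin2\pi y_1}{4\pi},\qquad\dot y_2=g(y_2),\qquad l=V(y)+a,\qquad V(y):=\sin^2\pi y_1 .$$

Write $\langle\tau\rangle:=\sqrt{1+\tau^2}$. For the functions $\zeta$ below, $g$ and $Z$ vanish to infinite order at the integers, so the data are $C^\infty$ and periodic.

If $x_2\notin\mathbb Z$, then $\tau(y_2(t))=\tau(x_2)+t$. If $x_2\in\mathbb Z$, the state does not move. Along every trajectory

$$\dot V=(1-a)\,Z\,V(1-V)\ge0,\tag{14}$$

so $J(T,x,a)\ge V(x)$.

**Example 1: uniform convergence does not determine the LTAC value.** Discrete-time examples of this kind are known [15]. Let

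$$\zeta(\tau)=\frac1{\langle\tau\rangle(1+\log\langle\tau\rangle)}.$$

Fix $\eta>0$, and play $a=1$ while $|\tau|\le\eta T$ and $a=0$ otherwise. By (14), $v(T,x)\le V(x)+2\eta+T\zeta(\eta T)$. Since $T\zeta(\eta T)\to0$, we conclude that $v(T,\cdot)\to V$ uniformly.

Now let $x_2\notin\mathbb Z$ and $0<V(x)<1$, and suppose that some control gives $J^\infty<1$. Since $l\ge a$, there is $\kappa>0$ such that $G(t):=\int_0^t(1-a-\kappa)\ge0$ for large $t$. The function $z(t):=Z(y_2(t))$ is eventually decreasing and is not integrable. For large $t_0$, integration by parts gives

$$\int_{t_0}^T(1-a)z\ \ge\ \kappa\int_{t_0}^Tz-G(t_0)z(t_0)\longrightarrow\infty .$$

By (14), $V(y(t))\to1$, so $J^\infty\ge1$, a contradiction. Thus $u\text{-val}\,J^\infty(x)=1>V(x)$. The constant in [1, Theorem 1.1] therefore cannot simply be replaced by a function.

**Example 2: the converse fails for a nonconstant value.** Let $\zeta(\tau)=\langle\tau\rangle^{-1/2}$ for $\tau\le0$ and $\zeta(\tau)=0$ for $\tau\ge1$. Playing $a=1$ while $\tau\le1$ and $a=0$ otherwise shows that all the LTAC values equal $V$, and that $v(T,\cdot)\to V$ pointwise.

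Take $x$ with $V(x)=1/2$ and $\tau(x_2)=-T$. By (14), every control satisfies $\int_0^T(1-a)(1-V)\le\langle T\rangle^{1/2}$. Since $l\ge1-(1-a)(1-V)$, we get $v(T,x)\ge1-\langle T\rangle^{1/2}/T$. So the convergence is not uniform, although (11) holds and $V$ is smooth.

**Example 3: the converse fails without convexity.** Let $A=\{-1,1\}$, $B=[0,1]$ and

$$\dot y_1=a,\qquad\dot y_2=\sin2\pi y_2+b\sin^2\pi y_1,\qquad l=\sin^2\pi y_2 .$$

If $x_2\notin\mathbb Z$, the control $b\equiv0$ drives $y_2$ to $1/2$ modulo $1$. If $x_2\in\mathbb Z$, the second player first uses $b=1$ on $[0,1/4]$. Since $|\dot y_1|=1$ a.e., this gives $y_2(1/4)-x_2\in(0,1/2]$, and we are in the previous case. Hence all the LTAC values equal $1$ everywhere.

From the origin, however, fast switching keeps $|y_1|\le\eta$ for any given $\eta>0$. Then $|y_2|\le\pi^2\eta^2Te^{2\pi T}$ on $[0,T]$, for every $b$. So $v(T,0)=0$ for all $T$, and $\chi^+_0(0)=0$. Both theorems of Section 2 thus fail without (11), whereas Theorem 1.1 does not need it.
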